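# Weakly-Private Information Retrieval Under Mutual Information: The Optimal Tradeoff to All Orders in the Number of Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** In weakly-private information retrieval (WPIR), a user downloads less by letting the servers learn something about which file is wanted. We study one-round, zero-error retrieval of one of $K$ equally likely files from $n\ge 2$ noncolluding replicated servers. Each query determines the length of its answer, but no bound is placed on file, query, or answer sizes. For every fixed $n$, we determine the minimum mutual information leakage at every download cost, up to an error that decays faster than any power of $K$. It is attained, to this accuracy, by time-sharing a perfectly private scheme with a scheme that contacts at most two servers. For two files we determine the tradeoff exactly, for every $n$. For $n\ge3$ and large $K$, the best previously known code is shown to be strictly suboptimal. Lastly, under a worst-case leakage of at most $\alpha\ln K$, $0\le\alpha\le1$, the capacity tends to $\max\{1-1/n,\alpha\}$ as $K\to\infty$.

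## I. Introduction

Private information retrieval (PIR), due to Chor *et al.* [1], lets a user fetch a file from several servers while hiding its index from each of them. For $K$ files replicated on $n$ noncolluding servers, Sun and Jafar [2] proved that the minimum download is $1+1/n+\dots+1/n^{K-1}$ times the file size. Tian, Sun, and Chen [3] attained this value with files of only $n-1$ symbols.

Lin, Kumar, Rosnes, Graell i Amat, and Yaakobi [4] asked how much can be saved if some leakage is tolerated. They measured leakage by mutual information (MI) and by worst-case information leakage (WIL). Their main tradeoff [4, Thm. 2] is an achievability result for two servers, obtained by running the scheme of [3] with an i.i.d. Bernoulli strategy. Other relaxations use differential privacy [5], [6], maximal leakage [7], or a converse-induced metric [8].

The achievable MI tradeoff has since been improved. The strategy was optimized numerically in [9]. Qian *et al.* [10] optimized it analytically and added direct download from a single server. Zhao *et al.* [11] named the resulting code W-PIR# and showed that this probability assignment is the best one for that code. To our knowledge, this is the best published tradeoff.

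Much less is known about converses. The single-server problem is solved [12]. The multi-server converse of [9] restricts the query and answer alphabets, and for MI it is shown to be tight for two files and two servers of which only one may leak. The bounds of [13] apply within a class of Sun–Jafar-type schemes.

We prove converses that hold for all schemes in the model of Section II, linear or not, with answers of any length. Let $\rho^*(D)$ be the least average MI leakage per server when the download is at most $D$ times the file size.

- Theorem 1 gives an explicit function that equals $\rho^*(D)$ up to $O(K^{-r})$, for every fixed $n$ and $r$, uniformly in $D$. For fixed $D\in(1,n/(n-1)]$, the expansion in nats begins
$$\rho^*(D)=\frac{n-(n-1)D}{n}\Big(\ln K-\frac{2}{K^{n-1}}\Big)+O(K^{-n}).$$
- Theorem 2 gives $\rho^*(D)$ exactly for $K=2$ and every $n$.
- Theorem 3 gives the limit of the WIL capacity as $K\to\infty$.

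For $n=2$, the MI schemes belong to the family already studied in [4], [9], [10], and our contribution is the converse. For $n\ge3$, they also improve on W-PIR#. For $K\ge 3$, we do not determine $\rho^*$ exactly.

Section II sets up the model. Section III describes the scheme and states the main theorem, whose converse is proved in Section IV. Sections V and VI treat two files and the WIL metric. Section VII compares the results with earlier schemes.

## II. Preliminaries

### A. Notation

Let $[K]=\{1,\dots,K\}$ and $L=\ln K$. Entropy $\mathsf H$, binary entropy $\mathsf H_{\rm b}$, and mutual information $\mathsf I$ are in nats. We write $S+k$ for $S\cup\{k\}$ and $x^+$ for $\max\{x,0\}$. A *$\theta$-random subset* contains each element independently with probability $\theta$.

### B. System Model

Each of $n\ge2$ servers stores independent files $X^{(1)},\dots,X^{(K)}$, each uniform on $\mathbb F^\beta$ for a finite field $\mathbb F$. The requested index $M$ is uniform on $[K]$. From $M$ and private randomness, the user forms queries $Q_1,\dots,Q_n$ in finite alphabets. The tuple $(M,Q_{[n]})$ is independent of the files.

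Server $l$ returns a string $A_l=\varphi_l(Q_l,X^{[K]})$ over $\mathbb F$. As in [9], [11], its length $\ell_l(Q_l)$ depends only on the query. We require
$$\mathsf H(X^{(M)}\mid A_{[n]},Q_{[n]},M)=0 .$$

### C. Download Cost and Leakage Metrics

The normalized download cost is $D=\beta^{-1}\sum_l\mathbb E\,\ell_l(Q_l)$, and the rate is $1/D$. The two metrics of [4] are
$$\rho^{(\rm MI)}=\frac1n\sum_{l=1}^n\mathsf I(M;Q_l),\qquad \rho^{(\rm WIL)}=\max_{l,q}\big[L-\mathsf H(M\mid Q_l=q)\big],$$
where $q$ ranges over queries of positive probability.

We define $\rho^*(D)$ as the infimum of $\rho^{(\rm MI)}$ over all schemes, with any $\beta$ and $\mathbb F$, of cost at most $D$. PIR is possible at a cost below $n/(n-1)$, so it suffices to consider $1\le D\le n/(n-1)$.

Two schemes over the same field can be time-shared using a public coin independent of $M$. Their file sizes are matched by applying each query to several stripes. Time-sharing averages both $D$ and $\rho^{(\rm MI)}$.

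## III. A Scheme That Contacts Two Servers

We begin with a small instance of the construction.

**Example 1.** With probability $1-\epsilon$, ask a random server for $X^{(M)}$. Otherwise, pick a random $i\ne M$, and ask two random servers for $X^{(i)}$ and $X^{(i)}+X^{(M)}$, respectively. Then $D=1+\epsilon$ and
$$n\rho^{(\rm MI)}=L-\mathsf H_{\rm b}(\epsilon)-\epsilon\ln\frac{2(K-1)}{K}.$$
A request for a whole file no longer identifies $M$, and the leakage falls with infinite slope at $\epsilon=0$. In W-PIR#, a direct download always identifies $M$.

For the general scheme, let $K\ge4$, $d=\lfloor K/4\rfloor$, and $w\in(0,1]$. Define
$$t_d=0,\qquad t_j=\frac{w(j+1)(K-j)}{K^2(1-t_{j+1})}\quad(1\le j<d),\qquad K_w=K(1-t_1).\tag{1}$$
This is a truncated form of the two-server optimality recursion of [10]. Backward induction gives $0\le t_j\le 2w(j+1)/K\le 1/2$ for $j<d$. Hence $\max\{K/2,K-4w\}\le K_w\le K$.

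Let $(\pi_0,\dots,\pi_{d-1})$ be the distribution with $\pi_j/\pi_{j-1}=t_j/(1-t_j)$, and put $\pi_d=0$.

### A. Query Generation and Answer Construction

The user draws $J\sim\pi$, a uniform $J$-subset $T$ of $[K]\setminus\{M\}$, and a uniform ordered pair of distinct servers. These two servers receive $T$ and $T+M$, and all others receive $\emptyset$.

As in [1], a server returns the sum of the files indexed by its query, and returns nothing for $\emptyset$. Subtracting the two answers gives $X^{(M)}$.

### B. Download Cost and Leakage

The cost is $D_w=2-\pi_0$. The $\pi_j$ are nonincreasing, with $\pi_1\le8w/K$ and $\pi_2\le96w/K^2$. Therefore
$$1\le D_w\le1+32w/K.\tag{2}$$

For $j\ge 1$, a given server receives a $j$-set containing $M$ with probability $\pi_{j-1}/n$, and a $j$-set not containing $M$ with probability $\pi_j/n$. By symmetry, its posterior is $(1-t_j)/j$ on each element of the set and $t_j/(K-j)$ on each other index. The empty query leaves the posterior uniform. By (1),
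$$\begin{aligned}n\rho^{(\rm MI)}&=\sum_{j=0}^{d-1}\pi_j\ln\frac{K(1-t_{j+1})}{j+1}+\sum_{j=1}^{d-1}\pi_j\ln\frac{Kt_j}{K-j}\\&=\pi_0\ln K_w+(1-\pi_0)\ln w=\ln K_w-(D_w-1)\ln\frac{K_w}{w}.\end{aligned}\tag{3}$$

### C. Optimality

Let $w_*$ be the smallest solution of $wK_w^{\,n-2}=1$ in $(0,1]$, which exists by continuity. Set
$$\Phi(D)=\sup_{0<w\le w_*}\Big[\ln K_w-(D-1)\ln\frac{K_w}{w}\Big].$$

**Theorem 1.** *For all integers $n\ge2$ and $r\ge1$ there is a constant $C_{n,r}$ such that, for all $K\ge4$ and $1\le D\le n/(n-1)$,*
$$\frac{\Phi(D)}{n}-\frac{C_{n,r}}{K^{r}}\le\rho^*(D)\le\frac{\Phi(D)}{n}.$$

*Proof of the upper bound.* At $D=1$, direct download has leakage $L/n=\Phi(1)/n$. If $1<D\le D_{w_*}$, continuity and (2) give a $w\le w_*$ with $D_w=D$, and (3) applies.

For $w=w_*$, the line in the definition of $\Phi$ is $(n-(n-1)D)\ln K_{w_*}$, which vanishes at $D=n/(n-1)$. Time-sharing the scheme for $w_*$ with $n$-server PIR therefore attains this line for $D_{w_*}\le D\le n/(n-1)$. ∎

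The lower bound is proved in Section IV.

**Corollary 1.** *Fix $n$ and $r$. Uniformly for $1+32/K\le D\le n/(n-1)$,*
$$\rho^*(D)=\frac{n-(n-1)D}{n}\,\ln K_{w_*}+O(K^{-r}),$$
*and $\ln K_{w_*}=\ln K-2K^{1-n}+O(K^{-n})$.*

*Proof.* By (2), the line for $w_*$ is achievable in this range. It is at most $\Phi(D)$, so Theorem 1 gives the first claim. The second follows from $w_*=K^{2-n}(1+O(1/K))$ and $t_1=(2w_*/K)(1+O(1/K))$. ∎

Further terms are read off from (1). For example, when $n=2$ we have $w_*=1$ and $K_{w_*}=K-2-4/K-24/K^2+O(K^{-3})$.

## IV. Converse for Theorem 1

We assign to each query a vector of scores $(c_1,\dots,c_K)$, and write $Z=\frac1K\sum_ke^{c_k}$. If $p$ is the posterior of $M$ given that query, nonnegativity of relative entropy gives
$$L-\mathsf H(p)\ge\sum_kp_kc_k-\ln Z.\tag{4}$$
This is the usual dual bound of rate-distortion theory, a viewpoint applied to single-server WPIR in [12]. We construct scores for which retrievability forces a large total at the index $M$, while $Z\le1+O(K^{-r})$ for every possible answer function.

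### A. Answer Profiles

For a fixed query $q$ to server $l$, let $A=\varphi_l(q,X^{[K]})$ and define
$$h(S)=\frac{\mathsf H(A\mid X^{[K]\setminus S})}{\beta\ln|\mathbb F|},\qquad \bar h=h([K]).$$
Then $h(\emptyset)=0$ and $\bar h\le\ell_l(q)/\beta$. For $k\notin S$, independence of the files gives
$$\partial_kh(S):=h(S+k)-h(S)=1-\frac{\mathsf H(X^{(k)}\mid A,X^{[K]\setminus(S+k)})}{\beta\ln|\mathbb F|}.$$
So $\partial_kh(S)$ lies in $[0,1]$ and is nonincreasing in $S$. We call a set function with this property and $h(\emptyset)=0$ a *profile*. Telescoping shows that every profile satisfies
$$\sum_{k\in S}\partial_kh(S\setminus\{k\})\le h(S).\tag{5}$$

Suppose that $(M,Q_{[n]})=(k,q_{[n]})$ has positive probability, and let $h_1,\dots,h_n$ be the profiles of these queries. Then
$$\sum_lh_l(S+k)\ge1+\max_lh_l(S)\qquad\text{for all }S\not\ni k.\tag{6}$$
Indeed, the answers determine $X^{(k)}$, so
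$$\sum_l\mathsf H(A_l\mid X^{[K]\setminus(S+k)})\ge\mathsf H(A_{[n]}\mid X^{[K]\setminus(S+k)})=\mathsf H(X^{(k)})+\mathsf H(A_{[n]}\mid X^{[K]\setminus S}).$$

Inequality (6) is the induction step of [2], written for one realization of the queries. Replacing its maximum by an average loses too much when only two of the $n$ servers are active. We use a nonlinear correction instead. Put
$$g(u)=u\Big(\frac{nu}{1+u}-1\Big)^+,\qquad \xi_k(h;S)=\partial_kh(S)-(n-1)\big(\bar h-h(S+k)\big)-g(h(S)).$$
The function $g$ is nonnegative, nondecreasing, and Lipschitz on $[0,1]$. It satisfies $g(1)=n/2-1$ and $g(u)\ge u(u-1)/(u+1)\ge u-2$.

**Lemma 1.** *In the setting of (6), $\sum_l\xi_k(h_l;S)\ge n-(n-1)\sum_l\bar h_l$.*

*Proof.* The claim is equivalent to
$$\sum_l\big[nh_l(S+k)-h_l(S)-g(h_l(S))\big]\ge n.$$
Let $u=\max_lh_l(S)$. If $u\le1/(n-1)$, all $g$-terms vanish, and (6) bounds the sum below by $n(1+u)-nu=n$. Otherwise,
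$$h_l(S)+g(h_l(S))\le\frac{nu}{1+u}\,h_l(S+k).$$
The sum is then at least $\frac{n}{1+u}\sum_lh_l(S+k)\ge n$. ∎

### B. The Scores

Fix $w\in(0,w_*]$, and set
$$\Lambda=\ln K_w,\qquad\lambda=\ln(K_w/w),\qquad\mu=\lambda-(n-1)\Lambda .$$
The definition of $w_*$ ensures that $\mu\ge0$.

Let $x_k(\theta)=\mathbb E\,\xi_k(h;S)$, where $S$ is a $\theta$-random subset of $[K]\setminus\{k\}$. For a positive measure $\nu$ on $(0,1)$ of total mass $\Lambda$, define
$$c_k(h)=\int x_k(\theta)\,\nu(d\theta)-\mu\big(\bar h-h(\{k\})\big).\tag{7}$$
Lemma 1, together with (6) for $S=\emptyset$, gives
$$\sum_lc_k(h_l)\ge\Lambda-\lambda\Big(\sum_l\bar h_l-1\Big).$$
Averaging and applying (4), every scheme of cost at most $D$ satisfies
$$n\rho^{(\rm MI)}\ge\Lambda-\lambda(D-1)-n\ln\sup_hZ(h),\tag{8}$$
where the supremum is over all profiles.

We may assume that $r\ge4$ is even. We may also assume that $K$ is large, since bounded $K$ is covered by enlarging $C_{n,r}$. Constants and asymptotic notation below depend only on $n$ and $r$. In particular, they are uniform in $w$ and $h$.

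### C. Choice of the Measure

Given $\nu$, write
$$\phi_j=\frac n2\int\big(1-(1-\theta)^j\big)\nu(d\theta),\qquad P_j=\frac jKe^{\Lambda-\phi_{j-1}},\qquad P_j'=\frac{K-j}{K}e^{\phi_j-\lambda}.$$
An answer that is the sum of $j$ whole files has $Z=P_j+P'_j$. We first choose $\nu$ to handle these answers.

**Lemma 2.** *There are constants $\gamma,\varepsilon>0$ such that, for large $K$, a positive measure $\nu$ of mass $\Lambda$ exists with the following properties.*

1. *It has an atom of mass $m_0=L-O(1)$ at $\theta_0=2\gamma/(nL)$. The rest lies on a fixed finite subset of $(0,1)$, with masses bounded away from zero.*
2. *We have $\phi_j=\ln(j+1)+o(1)$ for $j<r$, and $\ln(j+1)+\varepsilon\le\phi_j\le O(j)$ for $r\le j\le L^{1/3}$.*
3. *We have $P_j+P'_j\le1+O(K^{-r})$ for $1\le j\le r$.*

*Proof.* The weight $(1-\tau)/\ln(1/\tau)$ on $(0,1)$ has $i$-th moment $\ln\frac{i+2}{i+1}$. For each $s\ge1$, its Gauss–Radau quadrature rule has $s$ distinct nodes in $(0,1)$ and one node at $1$. The rule has positive weights and is exact for polynomials of degree at most $2s$ [14, Sec. 1.4].

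For $i>2s$, the rule strictly overestimates the $i$-th moment. To see this, let $G$ be the Hermite interpolant of $\tau^i$ of degree at most $2s$, with double interior nodes $\tau_a$ and the simple node $1$. The rule returns the weighted integral of $G$. For $\tau\in(0,1)$, the error $\tau^i-G(\tau)$ is a positive multiple of $(\tau-1)\prod_a(\tau-\tau_a)^2$.

Average the rules for $s=r/2-1$ and $s=r-1$, and apply the result to $1+\tau+\dots+\tau^{j-1}$. This gives
$$f(j)=\gamma j+\sum_au_a(1-\tau_a^j),$$
with $\gamma>0$, all $u_a>0$, and at least $r-1$ distinct nodes $\tau_a\in(0,1)$. We have $f(j)=\ln(j+1)$ for $j<r$. For some $\varepsilon>0$, we have $f(j)\ge\ln(j+1)+2\varepsilon$ for all $j\ge r$.

Next we specify target values for $\phi_1,\dots,\phi_{r-1}$. Let
$$F_j(y)=\frac{jK_w}{K-(K-j)e^{-\lambda}y},\qquad y_j=\frac{(j+1)K_w}{K(1-t_{j+1})}.$$
By (1), $y_0=1$ and $y_{j-1}=F_j(y_j)$ for $1\le j\le r$. Put $y'_r=e^{f(r)+1}$ and $y'_{j-1}=F_j(y'_j)$.

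Since $e^{-\lambda}\le2/K$, on bounded intervals $F_j=j+O(1/K)$ and its derivative is $O(1/K)$. Thus $y'_j=j+1+O(1/K)$ for $j<r$. Comparing the two sequences through the $r$ maps gives $y'_0=1+O(K^{-r})$.

Let $\nu$ put mass $2u'_a/n$ at $1-\tau_a$ and its remaining mass at $\theta_0$. Keep $u'_a=u_a$ for $a\ge r$. Determine $u'_1,\dots,u'_{r-1}$ from the linear equations
$$\phi_j=\ln y'_j,\qquad 1\le j<r.$$
As $K\to\infty$, this system converges to one that is solved by $(u_a)$ and has matrix $(1-\tau_a^j)$. That matrix is invertible, since row differences turn it into a Vandermonde matrix with columns scaled by $1-\tau_a$. Hence $u'_a=u_a+o(1)$, which proves 1.

The atom at $\theta_0$ contributes $\gamma j+O(j^2/L)$ to $\phi_j$. So $\phi_j=f(j)+o(1)$ uniformly for $j\le L^{1/3}$. This proves 2 and gives $\phi_r\le\ln y'_r$.

Finally, the relation $y'_{j-1}=F_j(y'_j)$ reads
$$\frac{jK_w}{Ky'_{j-1}}+\frac{K-j}{K}e^{-\lambda}y'_j=1.$$
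It gives $P_j+P'_j\le1$ for $2\le j\le r$. For $j=1$, it gives 3 because $\phi_0=0$ and $y'_0=1+O(K^{-r})$. ∎

### D. Arbitrary Answers

**Lemma 3.** *With $\nu$ as in Lemma 2, every profile satisfies $Z(h)\le1+O(K^{-r})$.*

*Proof.* From $g(u)\ge u-2$ we get
$$\xi_k(h;S)\le2\partial_kh(S)+2-\bar h\le4-\bar h .$$
So $Z\le1$ if $\bar h\ge4$. Assume from now on that $\bar h<4$.

For a $\theta_0$-random subset $S$ of $[K]$, put
$$b_k=\mathbb E\,\partial_kh(S\setminus\{k\}),\qquad v=\bar h-\mathbb E\,h(S).$$
Conditioning on whether $k\in S$, and using (5), gives
$$0\le\bar h-\mathbb E\,h(S+k)=v-(1-\theta_0)b_k,\qquad\theta_0\sum_kb_k\le\mathbb E\,h(S).\tag{9}$$
In particular, $x_k(\theta_0)\le2b_k-v$ and $\sum_kb_k=O(L)$. Since $\partial_kh$ is nonincreasing, $x_k(\theta)\le b_k\le1$ for all $\theta\ge\theta_0$. As $L/2\le m_0\le\Lambda\le L$, we obtain
$$c_k\le2Lb_k-Lv/2,\qquad c_k\le L-\tfrac L2\big(1-x_k(\theta_0)\big).\tag{10}$$

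*Step 1: the case $Lv\le1$.* Here $b_k\le2/L$ by (9), so $e^{2Lb_k}\le1+28Lb_k$. The covariance of $h(S)$ and $|S|$ satisfies, for any $\eta\in(0,1)$,
$$\theta_0(1-\theta_0)\sum_kb_k=\mathbb E\big[(\bar h-h(S))(\theta_0K-|S|)\big]\le\theta_0K\big(\eta v+4e^{-\eta^2\theta_0K/2}\big).$$
The inequality follows by splitting on the event $|S|<(1-\eta)\theta_0K$ and using the Chernoff bound. With $\eta=1/112$, (10) gives
$$Z\le e^{-Lv/2}\big(1+Lv/2+224Le^{-\eta^2\theta_0K/2}\big)\le1+O(K^{-r}).$$

*Step 2: indices with small scores.* Now assume $Lv>1$. Set
$$\zeta=\frac{20\ln L}{L},\qquad B=\{k:x_k(\theta_0)\ge1-\zeta\}.$$
Write $Z=Z_{\rm in}+Z_{\rm out}$, according to whether $k\in B$.

Only $O(L^3)$ indices have $b_k>L^{-2}$. By the second bound in (10), each of those outside $B$ contributes at most $L^{-10}$ to $Z$. Applying the first bound in (10) to the other indices gives
$$Z_{\rm out}\le e^{2/L-Lv/2}+O(L^{-7}).$$
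If $B=\emptyset$, then $Z<1$. Otherwise, (9) gives $v\ge(1-\theta_0)(1-\zeta)\ge1/2$, and hence
$$Z_{\rm out}=O(L^{-7}).\tag{11}$$

*Step 3: the size of $B$.* Choose $B'\subseteq B$ of size $j=\min\{|B|,\lfloor L^{1/3}\rfloor\}$. For $k\in B'$, define
$$\omega_k(S)=\big(1-\partial_kh(S)\big)+\big(\bar h-h(S+k)\big),\qquad\Delta_k(\theta)=\mathbb E\,\omega_k(S_0),$$
where $S_0$ is a $\theta$-random subset of $[K]\setminus B'$. Both summands of $\omega_k$ are nonnegative, and $\xi_k\le1-\omega_k$.

Let $\Delta=\max_{k\in B'}\Delta_k(\theta_0)$. Since $(1-\theta_0)^{j-1}\ge1/2$, the definition of $B$ gives $\Delta\le2\zeta$. For $i\in B'$ and every $\theta\ge\theta_0$, monotonicity of $\partial_ih$ and of $h$ gives
$$h(\{i\})\ge1-\Delta,\qquad\mathbb E[\bar h-h(S_0+i)]\le\Delta.$$

To bound $x_k(\theta)$ for $k\in B'$, condition on $U=S\cap B'$ and put $S_0=S\setminus B'$.

- If $U=\emptyset$, the conditional mean of $\xi_k$ is at most $1-\Delta_k(\theta)$.
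- If some $i\in U$, then $\partial_kh(S)\le\bar h-h(S_0+i)$ and $g(h(S))\ge g(1-\Delta)$. The conditional mean is at most $1-n/2+O(\Delta)$.

Consequently, for $\theta\ge\theta_0$,
$$x_k(\theta)\le1-\big(\tfrac n2-O(\Delta)\big)\big(1-(1-\theta)^{j-1}\big)-(1-\theta)^{j-1}\Delta_k(\theta).$$
At $\theta=\theta_0$, this forces $(j-1)\theta_0/4\le\zeta$. Thus $j=O(\ln L)$, and so $B'=B$. Integrating against $\nu$ gives
$$c_k\le\Lambda-(1-O(\Delta))\phi_{j-1}-\int(1-\theta)^{j-1}\Delta_k(\theta)\,\nu(d\theta),\qquad k\in B.\tag{12}$$
Note that $\Delta\phi_{j-1}=o(1)$. If $j>r$, then (12) and Lemma 2 give
$$Z_{\rm in}\le je^{-\phi_{j-1}+o(1)}\le e^{-\varepsilon+o(1)}.$$
Together with (11), this gives $Z<1$.

*Step 4: the case $1\le j\le r$.* Put
$$\Gamma=\max_{k\in B}\int\Delta_k(\theta)\,\nu(d\theta).$$
Then $\Delta\le\min\{2\Gamma/L,2\zeta\}\le o(1)\min\{\Gamma,1\}$. On the support of $\nu$, the factor $(1-\theta)^{j-1}$ is at least a constant $\kappa_0>0$. Sum the exponentials of (12), keeping the integral only for an index that attains $\Gamma$. For a constant $\kappa_1>0$, this yields
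$$Z_{\rm in}\le P_je^{O(\Delta)}\Big(1-\frac{1-e^{-\kappa_0\Gamma}}{j}\Big)\le P_j\big(1-\kappa_1\min\{\Gamma,1\}\big).\tag{13}$$
By Lemma 2, $1/2\le P_j\le1+O(K^{-r})$. If $\Gamma\ge L^{-4}$, then (11) and (13) give $Z<1$.

*Step 5: the case $1\le j\le r$ and $\Gamma<L^{-4}$.* Here we need a sharper bound on $Z_{\rm out}$. Fix $k\notin B$ and an atom $\theta$ of $\nu$. Let $S_1$ be a $\theta$-random subset of $[K]\setminus(B+k)$.

For $i\in B$ we have $\Delta_i(\theta)=O(\Gamma)$, because the masses of the atoms are bounded below. Also, both $\theta$ and $1-\theta$ are $\Omega(1/L)$. Conditioning on whether $k\in S_0$ therefore gives
$$\mathbb E\,\omega_i(S_1)+\mathbb E\,\omega_i(S_1+k)=O(L\Gamma).$$

To bound $x_k(\theta)$, condition on $U=S\cap B$ and put $S_1=S\setminus B$.

- If some $i\in U$, then $\partial_kh(S)\le\omega_i(S_1)$ and $g(h(S))\ge g(1-\Delta)$. The conditional mean of $\xi_k$ is at most $1-n/2+O(L\Gamma)$.
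- If $U=\emptyset$, take any $i\in B$. Then
$$\bar h-h(S_1+k)\ge\partial_ih(S_1+k)\ge1-\omega_i(S_1+k),\qquad\bar h-h(S_1)\le1+\omega_i(S_1).\tag{14}$$
Subtracting gives $\partial_kh(S_1)\le\omega_i(S_1)+\omega_i(S_1+k)$. The conditional mean is at most $-(n-1)+O(L\Gamma)$.

Thus
$$x_k(\theta)\le-(n-1)+\tfrac n2\big(1-(1-\theta)^j\big)+O(L\Gamma).$$
By (14) and monotonicity, we also have $\bar h-h(\{k\})\ge1-O(L\Gamma)$. Substituting in (7), and using $\Lambda+\mu\le\lambda$, gives
$$c_k\le\phi_j-\lambda+O(\lambda L\Gamma).$$
Since $L\Gamma=o(1)$, $\phi_j=O(1)$, and $\lambda\ge L-o(1)$, it follows that
$$Z_{\rm out}\le P'_j+O(\lambda e^{-\lambda/2}L\Gamma)\le P'_j+o(1)\,\Gamma .$$
Adding (13), we get $Z\le P_j+P'_j\le1+O(K^{-r})$. ∎

Insert Lemma 3 in (8) and take the supremum over $w\le w_*$. This completes the proof of Theorem 1.

**Remark 1.** We have not estimated $C_{n,r}$, and the proof needs very large $K$. A cruder bound holds for every $K$. Take $c_k=L\,\partial_kh([K]\setminus\{k\})$. By (5) and convexity, $Z\le1+\bar h$. Lemma 1 and (4) then give
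$$n\rho^*(D)\ge(n-(n-1)D)L-D.$$
Time-sharing direct download with PIR attains the first term on the right. So $\rho^*$ is always determined to within $1/(n-1)$ nats.

## V. The Exact Tradeoff for Two Files

Let $K=2$, $m\in\{1,n-1\}$, and $\epsilon\in[0,1]$. We run the code of [3] with a biased strategy on $m+1$ servers, chosen and ordered uniformly at random. Each file is split into $m$ parts.

- With probability $1-\epsilon$, the $i$-th chosen server, $i\in[m]$, is asked for part $i$ of $X^{(M)}$.
- With probability $\epsilon$, the last chosen server is asked for a uniformly random part of the other file. The $i$-th is asked for the sum of that part and part $i$ of $X^{(M)}$.

The cost is $D=1+\epsilon/m$. Only the requests for a single part leak. With $t=\epsilon/(m(1-\epsilon)+\epsilon)$,
$$n\rho^{(\rm MI)}=m(1-\epsilon)\ln\big(2(1-t)\big)+\epsilon\ln(2t).\tag{15}$$

For $\lambda\ge0$, let $\sigma_m(\lambda)\ge0$ be the unique solution $\sigma$ of
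$$e^{\sigma/m}+e^{\sigma-\lambda/m}=2 .$$

**Theorem 2.** *For $K=2$, every $n\ge2$, and every $D\ge1$,*
$$\rho^*(D)=\frac1n\sup_{\lambda\ge0}\Big[\min\{\sigma_1(\lambda),\sigma_{n-1}(\lambda)\}-\lambda(D-1)\Big].$$
*This value is attained by time-sharing the schemes above.*

*Proof.* For achievability, choose $\epsilon$ so that $2t=e^{\sigma_m-\lambda/m}$. Then $2(1-t)=e^{\sigma_m/m}$, and (15) equals $\sigma_m-\lambda\epsilon/m$. So each line in the supremum passes through the point $(D,n\rho^{(\rm MI)})$ of one of our schemes.

The least value of $n\rho^{(\rm MI)}$ attainable by time-sharing at cost at most $D$ is convex, nonincreasing, and lower semicontinuous in $D$. It is therefore the supremum of its affine minorants of slope $-\lambda\le0$. Each such minorant lies below the corresponding line, which proves achievability.

For the converse, fix $\lambda$, and let $\sigma=\min\{\sigma_1,\sigma_{n-1}\}$ and $s=1/(n-1)$. Then
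$$e^{\sigma}+e^{\sigma-\lambda}\le2,\qquad e^{\sigma s}+e^{\sigma-\lambda s}\le2.\tag{16}$$
By the AM–GM inequality, the second bound implies $\lambda\ge n\sigma$.

For a profile $h$, put $a_1=\partial_1h(\{2\})$ and $a_2=\partial_2h(\{1\})$. Use the scores
$$c_k=\sigma a_k+\sigma\min\{1,a_{3-k}/s\}-\lambda a_{3-k},\qquad k=1,2.$$

We first show that $e^{c_1}+e^{c_2}\le2$ on $[0,1]^2$. This function is symmetric, and it is convex on each cell of the grid $\{0,s,1\}^2$. It therefore suffices to check the grid points.

- At $(0,0)$, both scores vanish.
- At $(1,0)$ and $(s,0)$, the claim is (16).
- At $(s,s)$ and $(1,1)$, both scores equal $s(n\sigma-\lambda)\le0$ and $2\sigma-\lambda\le0$, respectively.
- At $(1,s)$, we have $c_1\le\sigma-\sigma s$ and $c_2=\sigma-\lambda+\sigma s$. As $0\le\sigma s\le\lambda$, convexity gives $e^{c_1}+e^{c_2}\le e^\sigma+e^{\sigma-\lambda}\le2$.

Now take a query tuple that occurs for $M=1$. The case $M=2$ is symmetric. Let $z=\sum_lh_l(\{1\})-1$, which is nonnegative by (6). Then $\sum_l\bar h_l-1=z+\sum_la_{2,l}$, and so
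$$\sum_lc_1(h_l)+\lambda\Big(\sum_l\bar h_l-1\Big)=\sigma\sum_la_{1,l}+\sigma\sum_l\min\{1,a_{2,l}/s\}+\lambda z .$$
If some $a_{2,l}\ge s$, the right side is at least $\sigma$. Otherwise, since $\lambda\ge(n-1)\sigma$, it is at least
$$\sigma\Big[\sum_la_{1,l}+(n-1)\Big(\sum_l\bar h_l-1\Big)\Big]\ge\sigma,$$
by Lemma 1 with $S=\{2\}$. Now (4) gives $n\rho^{(\rm MI)}\ge\sigma-\lambda(D-1)$. ∎

## VI. Worst-Case Information Leakage

Let $C^{(\rm WIL)}(\rho)$ be the supremum of the rates of schemes with $\rho^{(\rm WIL)}\le\rho$.

**Theorem 3.** *As $K\to\infty$, uniformly in $n\ge2$ and $\alpha\in[0,1]$,*
$$0\le C^{(\rm WIL)}(\alpha\ln K)-\max\Big\{1-\frac1n,\ \alpha\Big\}\le O\Big(\frac{\ln\ln K}{\ln K}\Big).$$

*Proof.* PIR has rate at least $1-1/n$. For $\alpha\ge1/2$, ask a random server for $X^{(M)}$. With probability $1/\alpha-1$, also ask another random server for a file chosen uniformly and independently of $M$. The rate is $\alpha$.

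A request for file $i$ gives the posterior $\alpha\delta_i+(1-\alpha)\,\mathrm{Uniform}([K])$, whose entropy is at least $(1-\alpha)L$. The empty query leaks nothing. This proves the lower bound.

For the converse, define $b_k$ and $v$ as in Lemma 3, with $\theta=1/L$ in place of $\theta_0$, and let $u=\bar h-v$. The relations (9) hold for every profile, and give
$$b_k\le\frac{v}{1-\theta},\qquad\sum_kb_k\le Lu .$$
In (6), replace the maximum by the average and let $S$ be a $\theta$-random subset of $[K]\setminus\{k\}$. Then $\mathbb E\,h(S+k)=u+(1-\theta)b_k$ and $\mathbb E\,h(S)=u-\theta b_k$. Hence
$$\sum_l\big[(1-1/n)u_l+b_{k,l}\big]\ge1.\tag{17}$$

For a query with posterior $p$, let $P$ be the total probability of the at most $L^2$ indices with $p_k\ge L^{-2}$. The leakage constraint gives
$$(1-\alpha)L\le\mathsf H(p)\le\ln2+2P\ln L+(1-P)L,$$
so $P\le\alpha+O(\ln L/L)$. Moreover,
$$\sum_kp_kb_k\le\frac{Pv}{1-\theta}+\frac uL .$$
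Average (17) and use $u+v=\bar h$ to get
$$1\le\big(\max\{1-1/n,\alpha\}+O(\ln L/L)\big)D .$$
This is the upper bound. ∎

Under MI, any fixed positive fraction of $\ln K$ raises the limiting rate above $1-1/n$. Under WIL, the fraction must exceed $1-1/n$.

## VII. Comparison With Earlier Schemes

### A. The Bernoulli Strategy

In [4, Thm. 2], the two queries are $T$ and $T+M$, where $T$ is a $p$-random subset of $[K]\setminus\{M\}$ and $(1-p)^{K-1}=2-D$. For fixed $D<2$, this gives $\mathbb E|T|=O(1)$.

For a query set $q$, take $c_k=\ln(K/|q|)$ for $k\in q$ and $c_k=0$ otherwise. Then $Z\le2$, and (4) gives $\rho^{(\rm MI)}\ge\frac12L-O(1)$. By Corollary 1, the optimum for fixed $D\in(1,2)$ is $(1-D/2)L+O(1/K)$. At rate $2/3$, for instance, it is asymptotically half of this lower bound.

### B. The W-PIR# Code

**Proposition 1.** *For $n\ge3$ and large $K$, the W-PIR# code with any probability assignment and cost $D$ satisfies*
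$$n\rho^{(\rm MI)}\ge\big(n-(n-1)D-n2^{-K/3}\big)L .$$
*It is therefore strictly suboptimal for every fixed $n\ge 3$ and $D\in(1,n/(n-1))$ once $K$ is large enough.*

*Proof.* Use the scores $c_k=Lx_k(1/2)$. A direct download identifies $M$ and has $c_M=L$, so its score equals its contribution to the MI. The empty query has zero scores.

Every other query has the profile $h(S)=\mathbf 1\{S\cap T\ne\emptyset\}/(n-1)$ for some set $T$ of size $j\ge1$. Since $n\ge3$, we have $x_k(1/2)\le2^{-j}$ on $T$ and $x_k(1/2)=-2^{-j}$ outside $T$. With $y=K^{2^{-j}}$,
$$Z\le\frac jK\,y+\frac{K-j}{Ky}.$$
This is at most $1$ whenever $y\le(K-j)/j$. For large $K$, that condition holds for all $j\le K/3$: use $y\le\sqrt K$ if $j\le\log_2\log_2K$, and $y\le2$ otherwise. For $j>K/3$, we have $\ln Z\le\ln y\le2^{-K/3}L$.

Lemma 1 and (4) give the stated bound, and Corollary 1 gives strict suboptimality. ∎

The gain over W-PIR# is small for large $K$, but it is appreciable for two files. Take $K=2$, $n=3$, and $D=1.1$. The tradeoff of [10], [11] is the convex envelope of the curve (15) for $m=2$ and the direct-download point. It gives
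$$3\rho^{(\rm MI)}=\ln2-0.2\ln(2+\sqrt2)\approx0.448 .$$
Theorem 2, with the supremum attained at $\lambda=\ln9$, gives
$$3\rho^*(1.1)=\ln2-\mathsf H_{\rm b}(0.1)\approx0.368,$$
which is about 18% less.

## VIII. Conclusion

For any fixed number of replicated servers, the tradeoff between download cost and MI leakage is determined up to an error smaller than every power of $1/K$, and exactly when $K=2$. Under WIL, the limiting capacity is $\max\{1-1/n,\alpha\}$. The exact MI tradeoff for a given $K\ge3$ remains open. We have not addressed the upload cost or the access complexity, which were also considered in [4].
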